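\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newcommand{\Exp}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cT}{{\cal T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\err}{{\rm err}}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Ex}{Example}

\title{Merging joint distributions via\\ unrestricted classes of linear causal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each of several data sets covers at most $r$ out of $n$ variables, a causal model fitted to them predicts independence tests on variables that were never observed together. Janzing (2018) justified such predictions by a VC bound. It asks for on the order of $n^2$ data sets for general DAGs, and reaches nearly linear numbers only for special graphs like polytrees and paths.

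We show that for linear models the graph need not be restricted at all. If the training error is measured with a margin $\gamma$ in the partial correlations, the VC dimension in the bound can be replaced by $n(r\ln r+\gamma^{-2})$. This holds uniformly over all linear models, including dense and ill-conditioned ones and those with hidden variables. We prove that this quantity is optimal up to an absolute constant, jointly in $n$, $r$ and $\gamma\geq n^{-1/2}$. For predicting the values of partial correlations no margin is needed, and the optimal quantity is $nr\ln r$.

We also show that, for data sets of bounded size drawn from an arbitrary joint distribution, $O(n)$ outcomes of the partial correlation test suffice to predict further outcomes almost as well as any causal model can.
\end{abstract}

\section{Introduction}

Causal models entail statements about variables that no data set contains jointly. This is the basis of integrative causal inference \citep{Tsamardinos}. \citet{Janzing2018} turned it into a learning problem whose inputs are tuples of variables and whose labels are outcomes of a statistical test. His main theorem concerns a class of causal models with VC dimension $h$ and $k$ independently drawn data sets. With probability $1-\eta$, the error of each model on a new data set exceeds its training error by at most
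\begin{equation}\label{eq:old}
2\sqrt{\frac{h(\ln (2k/h)+1)-\ln(\eta/9)}{k}}.
\end{equation}
For conditional independences he showed $h\leq n\log_2 n+n(n-1)/2$ for directed acyclic graphs (DAGs) and $h\leq n(\log_2 n+1)$ for polytrees. He applied a real-valued version, with $h\in O(n)$, to correlations in graphs that consist of one colliderfree path. \citet{JFV} develop the framework further. They also bound the capacity of DAGs by counting graphs, and point out that a bound below this count would be desirable.

\paragraph{Margins in place of graphical restrictions}
These results suggest that one must commit to very simple graphs unless quadratically many data sets are available. We show that this is not so for linear models, which predict dependence whenever a partial correlation exceeds a threshold in absolute value. Let each test involve at most $r$ variables, and count a training test as explained only if the model is on the correct side of the threshold by at least $\gamma$. Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} with
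\begin{equation}\label{eq:new}
C\sqrt{\frac{n(r\ln r+\gamma^{-2})+\ln(2/\eta)}{k}},
\end{equation}
simultaneously for {\it all} linear models, where $C$ is an absolute constant. For fixed $r$ and $\gamma$, the number of data sets drops from order $n^2$ to order $n$, which is below the above bound for polytrees. Theorem~\ref{thm:optimal} shows that both terms in $r\ln r+\gamma^{-2}$ are necessary, including the logarithm.

\paragraph{Statements without a margin}
For real-valued predictions, Theorem~\ref{thm:real} extends the bound of \citet{Janzing2018} from paths to all linear models and from correlations to partial correlations, at the optimal rate. Theorem~\ref{thm:general} treats arbitrary joint distributions. There the sample size of a data set takes over the role of $\gamma^{-2}$.

\paragraph{Relation to earlier methods}
For $r=2$ there is no conditioning, and our problem is a form of matrix completion. Correlation matrices have bounded max-norm, so in this case the orders $n$ and $n\gamma^{-2}$ follow from \citet{Srebro}. The new difficulty is conditioning. A partial correlation is not a Lipschitz function of the correlation matrix, and hence approximating the matrix entries does not help. We use instead the ideas of random projection \citep{Arriaga} and of margin bounds for convex hulls \citep{Schapire,Koltchinskii}. Applied to the usual sample partial correlation, these lead to $n(r+\gamma^{-2})\ln r$. The sharp bound needs a different estimator, which builds on the double cross-fitting of \citet{Newey}.

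\vspace{0.3cm}
Section~\ref{sec:why} illustrates the role of the margin by an example, and Section~\ref{sec:formal} fixes the setting. Section~\ref{sec:capacity} bounds the capacity of linear models from above and below. Section~\ref{sec:bounds} derives the generalization bounds and their optimality.

\section{Why the strength of dependences matters}\label{sec:why}

A dense graph can fit many test results, but a variable cannot depend strongly on many independent parents. The following toy example quantifies this.

\begin{Ex}[two layers of variables]\label{ex:layers}
Let $0<\tau\leq 1/2$, $0<\gamma\leq\tau/2$ and $m:=\min\{\lfloor n/2\rfloor,\lfloor 1/(5\gamma^2)\rfloor\}$. Take independent standard Gaussians $Z_0,\dots,Z_n$ and arbitrary signs $s_{ab}$, and set
\begin{align*}
X_a&:=\sqrt\tau\, Z_0+\sqrt{1-\tau}\,Z_a &&(a\leq m),\\
X_b&:=\sqrt\tau\, Z_0+\frac{\gamma}{\sqrt{1-\tau}}\sum_{a\leq m}s_{ab}Z_a+\lambda Z_b &&(b>m).
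\end{align*}
Since $\tau+m\gamma^2/(1-\tau)\leq 9/10$, we can choose $\lambda>0$ such that all variances are $1$. The correlation of $X_a$ and $X_b$ is then $\tau+s_{ab}\gamma$. Thus $m(n-m)$ correlations can be placed at will on either side of $\tau$, at distance $\gamma$.
\end{Ex}

The number $m(n-m)$ has order $n\min\{\gamma^{-2},n\}$. Without a margin the capacity is therefore quadratic, but the example reaches this order only through effects of size $n^{-1/2}$. Conditioning can turn tiny effects into large partial correlations, and we have to find out how much capacity this adds.

\section{The formal setting}\label{sec:formal}

Throughout, $2\leq r\leq n$ and $\eta\in(0,1)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

\subsection{Tuples and linear models}

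Let $\cT$ be the set of tuples $t=(i,j\,|\,S)$, where $i\neq j$ are in $\{1,\dots,n\}$ and $S$ is a set of at most $r-2$ further indices.

\begin{Def}[linear model]
A linear model is a positive definite covariance matrix $\Sigma$ of $X_1,\dots,X_n$. For $t=(i,j\,|\,S)$, the partial correlation $\rho_\Sigma(t)$ is the correlation of the residuals of $X_i$ and $X_j$ after linear regression on $X_S$. Given a threshold $\tau\in(0,1/2]$, the model predicts
\[
Q_\Sigma(t):=\one\big[\,|\rho_\Sigma(t)|>\tau\,\big],
\]
where $1$ stands for dependence.
\end{Def}

Every system of linear structural equations with a nonsingular observed covariance matrix defines such a model. The system may have feedback loops and any number of hidden variables.

\subsection{Test results and errors}

Each data set $D$ comes with a tuple $t_D\in\cT$ and a test result $Q_T(D)\in\{0,1\}$. As in \citet{Janzing2018}, the training data sets $D_1,\dots,D_k$ and the future data set $D$ are drawn independently from some distribution $P_D$. Unless stated otherwise, both $P_D$ and the test $Q_T$ are arbitrary. In particular, the data need not be Gaussian. We write $\hat\Exp$ for the average over $D_1,\dots,D_k$.

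\begin{Def}[error and margin error]
Let $0<\gamma\leq\tau$. A model $\Sigma$ explains the label $0$ at $t$ if $|\rho_\Sigma(t)|\leq\tau-\gamma$, and the label $1$ if $|\rho_\Sigma(t)|\geq\tau+\gamma$. Its margin error $\widehat\err_\gamma(\Sigma)$ is the fraction of training data sets whose test result it does not explain. Its error is
\[
\err(\Sigma):=\Exp\,|Q_T(D)-Q_\Sigma(t_D)|.
\]
\end{Def}

The matching notion of capacity is the fat-shattering dimension \citep{Kearns} with a fixed threshold.

\begin{Def}[margin dimension]
A set of tuples is $\gamma$-shattered if, for each of its labelings, some linear model explains all the labels. The margin dimension is the largest size of such a set.
\end{Def}

\section{Capacity of the class of all linear models}\label{sec:capacity}

Our upper bounds represent each model by an average of classifiers from one class of low VC dimension. The parameter of such a classifier is a small virtual sample of all $n$ variables. This sample is only a device in the proofs and is never observed. We write $\conv\cH$ for the convex hull of a class $\cH\subset\{0,1\}^\cT$.

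\subsection{Polynomial classifiers}

We use the following consequence of Theorem~2 of \citet{Warren}: for $m\geq N$ nonzero polynomials of degree at most $\delta$ on $\R^N$, the set where none of them vanishes has at most $2(4e\delta m/N)^N$ connected components. \citet{Goldberg} derived VC bounds from Warren's work. We need a version in which a high degree in a few variables is cheap. See \citet{Basu} for related bounds with several degrees.

\begin{Lem}[VC dimension with blockwise degrees]\label{lem:blocks}
Split the coordinates of $w\in\R^N$ into blocks of sizes $N_q$. Let $(F_t)_{t\in\cT}$ be polynomials in $w$ whose degree in block $q$ is at most the integer $d_q\geq1$. Then the classifiers $t\mapsto\one[F_t(w)>0]$, $w\in\R^N$, have VC dimension at most
\[
11N+2\sum_q N_q\log_2\frac{d_qN}{N_q}.
\]
\end{Lem}
\begin{proof}
Suppose $m$ tuples are shattered, and choose $2^m$ witnesses $w$ in an open cube $(-R,R)^N$. After subtracting a small positive constant from the $m$ polynomials, we may assume that none of them vanishes at a witness.

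Put $\delta:=2N\prod_q d_q$ and $a_q:=\delta N_q/(d_qN)$, which is an integer $\geq 2$. For each coordinate $v$ in block $q$ substitute $w_v=R\,T_{a_q}(z_v)$, where $T_a$ is the Chebyshev polynomial of degree $a$. The $m$ polynomials now have degree at most $\sum_q d_qa_q=\delta$ in $z$. Add the $N$ derivatives $T'_{a_q}(z_v)$ to the list.

Each value in $(-1,1)$ has $a$ real preimages under $T_a$. They are not zeros of $T_a'$, and any two are separated by such a zero. Hence each witness has $\prod_q a_q^{N_q}$ preimages, which lie in different components of the set where none of the $m+N$ polynomials vanishes. Preimages of different witnesses also lie in different components, because their sign patterns differ. Warren's bound gives
\[
2^m\leq 2\,\big(4e(1+m/N)\big)^N\prod_q (d_qN/N_q)^{N_q}.
\]
Take logarithms and use $\log_2(1+x)\leq 1+x/2$ and $\log_2(4e)<3.5$.
\end{proof}

\subsection{Binary properties}

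Resolving a partial correlation to accuracy $\gamma$ takes a sample of size about $r+\gamma^{-2}$. The usual estimator has degree of order $r$ in the whole sample. We construct one that has high degree in only $O(r)$ rows.

\begin{Lem}[thresholded partial correlations]\label{lem:binary}
For $\theta,\gamma\in(0,1]$ there is a class $\cH\subset\{0,1\}^\cT$ of VC dimension at most $Cn(r\ln r+\gamma^{-2})$ with the following property. For every linear model $\Sigma$ there is an $f\in\conv\cH$ such that, for all $t\in\cT$,
\[
|\rho_\Sigma(t)|\geq\theta+\tfrac\gamma2\ \Rightarrow\ f(t)\geq\tfrac34,
\qquad
|\rho_\Sigma(t)|\leq\theta-\tfrac\gamma2\ \Rightarrow\ f(t)\leq\tfrac14 .
\]
\end{Lem}
\begin{proof}
{\bf The classifiers:}
Let $K$ be a large absolute integer constant and $p\geq0$ the least integer with $2^pr\geq\gamma^{-2}$. Put $l_q:=2^qKr$ and $l:=l_p$, so that
\[
K\max\{r,\gamma^{-2}\}\leq l\leq K\max\{r,2\gamma^{-2}\}.
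\]
The parameter $w$ consists of matrices $Y^q,\tilde Y^q\in\R^{l_q\times n}$ for $q=0,\dots,p$, and of $Y\in\R^{l\times n}$. Subscripts select columns. For $t=(i,j\,|\,S)$ let
\[
H:=\big((Y^0_S)^\top Y^0_S/l_0\big)^{-1},\qquad \Delta:=\det (H^{-1}).
\]
For $a\in\{i,j\}$ start from $\beta_a^{-1}:=0$ and define
\begin{equation}\label{eq:recursion}
\beta_a^q:=\beta_a^{q-1}+l_q^{-1}H\,(Y_S^q)^\top\big(Y_a^q-Y^q_S\beta_a^{q-1}\big),\qquad q=0,\dots,p.
\end{equation}
Thus $\beta^0_a$ is a least squares estimate, and the later steps are ordinary preconditioned gradient steps on fresh batches. Define $\tilde H,\tilde\Delta,\tilde\beta^q_a$ in the same way from the $\tilde Y^q$. For $S=\emptyset$ the regression terms are absent and $\Delta=\tilde\Delta=1$. For $a,b\in\{i,j\}$ set
\[
\hat c_{ab}:=l^{-1}(Y_a-Y_S\beta^p_a)^\top(Y_b-Y_S\tilde\beta^p_b).
\]
Using separate samples for the two regressions and for the final average is the double cross-fitting of \citet{Newey}. Finally, let
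\[
F_t(w):=(\Delta\tilde\Delta)^{2(p+1)}\big(\hat c_{ij}^2-\theta^2\hat c_{ii}\hat c_{jj}\big),
\]
and let $\cH$ consist of the classifiers $t\mapsto\one[F_t(w)>0]$.

\vspace{0.2cm}\noindent{\bf VC dimension:}
By induction on \eqref{eq:recursion}, $\Delta^{q+1}\beta_a^q$ is a polynomial of degree at most $2r(q+1)$ in $Y^0$ and at most $2$ in each of $Y^1,\dots,Y^q$. Hence $F_t$ extends to a polynomial. Its degree is at most $8r(p+1)$ in the block $(Y^0,\tilde Y^0)$, and at most $8$ in each further block $(Y^q,\tilde Y^q)$ and in the block $Y$. The block sizes are $2nl\,2^{q-p}$ and $nl$, so $N\leq5nl$. Lemma~\ref{lem:blocks} bounds the VC dimension by
\[
Cnl+4nl\sum_{q=0}^p2^{q-p}\log_2(20\cdot2^{p-q})+4nKr\log_2\big(r(p+1)\big).
\]
The sum over $q$ is bounded by an absolute constant, and $Kr\log_2(p+1)\leq l$. This gives the claimed bound.

\vspace{0.2cm}\noindent{\bf Accuracy:}
Given $\Sigma$, draw all rows of $w$ independently from $N(0,\Sigma)$ and put $f(t):=\Pr(F_t(w)>0)$. The law of $w$ does not depend on $t$, so $f\in\conv\cH$.

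Fix $t$. For $X\sim N(0,\Sigma)$ write $X_a=b_a^\top X_S+e_a$ with $(e_i,e_j)$ independent of $X_S$. An invertible linear transformation of $X_S$ leaves all $\hat c_{ab}$ unchanged, and rescaling $X_i$ or $X_j$ leaves the sign of $F_t$ unchanged. We may therefore assume that $X_S$ is standard Gaussian and that the covariances $c_{ab}$ of $e_i,e_j$ are $c_{ii}=c_{jj}=1$ and $c_{ij}=\rho_\Sigma(t)$. This is why no condition number enters.

With probability at least $1-2e^{-y^2/2}$, all singular values of a standard Gaussian $l_0\times s$ matrix with $s\leq l_0$ lie within $\sqrt s+y$ of $\sqrt{l_0}$ \citep[Theorem~II.13]{Davidson}. Taking $y=3$ and $K$ large, we get $\|H-I\|\leq1/4$ and $\|\tilde H-I\|\leq 1/4$ with probability at least $7/8$. From now on we condition on $Y^0_S$ and $\tilde Y^0_S$ satisfying these two bounds.

Let $u_a^q:=\beta_a^q-b_a$ and $\Gamma_q:=\Exp[u_a^q(u_a^q)^\top]$. Then $\Gamma_0=H/l_0$. For $q\geq1$,
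\[
u_a^q=(I-HW)u_a^{q-1}+H\xi,\qquad W:=l_q^{-1}(Y^q_S)^\top Y^q_S,\quad \xi:=l_q^{-1}(Y^q_S)^\top(Y^q_a-Y^q_Sb_a).
\]
The pair $(W,\xi)$ is independent of $u_a^{q-1}$. It satisfies $\Exp W=I$, $\Exp[\xi\,|\,W]=0$ and $\Exp[\xi\xi^\top]=I/l_q$. Gaussian fourth moments give $\Exp[(W-I)\Gamma(W-I)]=(\Gamma+(\tr\Gamma) I)/l_q$ for every fixed symmetric $\Gamma$. Therefore
\[
\Gamma_q=(I-H)\Gamma_{q-1}(I-H)+l_q^{-1}H\big(\Gamma_{q-1}+(\tr\Gamma_{q-1})I+I\big)H.
\]
For $K\geq25$ this implies $\|\Gamma_q\|\leq\|\Gamma_{q-1}\|/8+2/l_q$, and by induction $\|\Gamma_q\|\leq3/l_q$.

The errors $u:=\beta^p_a-b_a$ and $\tilde u:=\tilde\beta^p_b-b_b$ are thus independent, with second moment matrices of norm at most $3/l$. Given both, $\hat c_{ab}$ is an average of $l$ independent copies of $(e_a-u^\top X_S)(e_b-\tilde u^\top X_S)$. This product has mean $c_{ab}+u^\top\tilde u$ and variance at most $2(1+\|u\|^2)(1+\|\tilde u\|^2)$. Hence
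\[
\Exp(\hat c_{ab}-c_{ab})^2\leq\frac{9r}{l^2}+\frac2l\Big(1+\frac{3r}l\Big)^2\leq\frac9l\leq\frac{9\gamma^2}K .
\]
For large $K$, all three of $\hat c_{ii},\hat c_{jj},\hat c_{ij}$ are within $\gamma/5$ of their targets with conditional probability at least $7/8$. Unconditionally, this has probability at least $(7/8)^2>3/4$. On this event, $|c_{ij}|\geq\theta+\gamma/2$ implies $|\hat c_{ij}|>\theta(1+\gamma/5)$ and so $F_t>0$. Likewise, $|c_{ij}|\leq\theta-\gamma/2$ implies $|\hat c_{ij}|<\theta(1-\gamma/5)$ and so $F_t<0$.
\end{proof}

\subsection{Real-valued properties}

The values of partial correlations have an exact representation. For $S=\emptyset$ it is the identity behind Grothendieck's inequality and hyperplane rounding \citep{Goemans}.

\begin{Lem}[values of partial correlations]\label{lem:real}
There is a class $\cH\subset\{0,1\}^\cT$ of VC dimension at most $Cnr\ln r$ such that for every linear model $\Sigma$ some $f\in\conv\cH$ satisfies
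\[
\rho_\Sigma(t)=\sin\big(\pi(f(t)-\tfrac12)\big)\qquad\hbox{for all }t\in\cT.
\]
\end{Lem}
\begin{proof}
The parameter is a matrix $Y\in\R^{(r-1)\times n}$. For $t=(i,j\,|\,S)$ keep only its first $|S|+1$ rows and set
\[
F_t(Y):=\det[Y_S,Y_i]\cdot\det[Y_S,Y_j].
\]
The degree is at most $2r$, so Lemma~\ref{lem:blocks} with one block bounds the VC dimension.

Draw the rows independently from $N(0,\Sigma)$ and put $f(t):=\Pr(F_t(Y)>0)$. Write $Y_a=Y_Sb_a+e_a$ for $a\in\{i,j\}$, with residual columns independent of $Y_S$. Then $\det[Y_S,Y_a]=v^\top e_a$, where the vector $v$ of cofactors depends only on $Y_S$ and is almost surely nonzero. Given $Y_S$, the two determinants are thus centered and jointly Gaussian with correlation $\rho_\Sigma(t)$. By Sheppard's formula, their signs agree with probability $\frac12+\frac1\pi\arcsin\rho_\Sigma(t)$.
\end{proof}

\subsection{Lower bounds}

Example~\ref{ex:layers} accounts for the term $n\gamma^{-2}$. For the term $nr\ln r$ we must shatter $cr^2\ln r$ tuples on $r$ variables, although their covariance matrix has only $r^2$ entries. We exploit that the kernel of a random matrix is very sensitive to perturbations.

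\begin{Lem}[shattering by kernel vectors]\label{lem:kernel}
For every sufficiently large $L$ there are $d\geq cL^2\ln L$ triples
\[
(A_u,B_u,b_u)\in\R^{(L-1)\times L}\times\R^{(L-1)\times 2L}\times\R^L,\qquad u=1,\dots,d,
\]
with the following property. For every $\sigma\in\{0,1\}^d$ there is an $E\in\R^{2L\times L}$ such that each $A_u+B_uE$ has rank $L-1$, and its unit kernel vector $x_u$ satisfies $|b_u^\top x_u|\leq1/4$ if $\sigma_u=0$ and $|b_u^\top x_u|>1$ if $\sigma_u=1$.
\end{Lem}
\begin{proof}
Let $\pi_0\approx0.197$ be the standard Gaussian measure of $\Omega_0:=[-1/4,1/4]$. Let $\Omega_1:=\{y:|y|\geq y_1\}$ have the same measure. Then $y_1>1$. By continuity there is a $\zeta\in(0,1/2)$ such that a standard bivariate Gaussian with correlation in $[-2\zeta,2\zeta]$ gives measure at most $\frac54\pi_0^2$ to each of $\Omega_0^2$ and $\Omega_1^2$. Put
\[
\kappa:=\zeta^2\pi_0^2/16,\qquad j:=\lceil\kappa L\rceil,\qquad\epsilon:=L^{-1/4}.
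\]

\noindent{\bf Many well separated matrices:}
Let $\cB$ be the unit ball of the operator norm in $\R^{2L\times L}$. Let $\cD$ be the set of $\Phi\in2\cB$ for which at least $j$ of the $L$ singular values are below $\epsilon$. The $L\times j$ matrices with orthonormal columns have an $\epsilon$-net in operator norm of size at most $(3/\epsilon)^{Lj}$. Every $\Phi\in\cD$ satisfies $\|\Phi V\|\leq3\epsilon$ for some $V$ in this net. For fixed $V$, the linear map
\[
\Phi\mapsto\Phi(I-VV^\top+\epsilon^{-1}VV^\top)
\]
has determinant $\epsilon^{-2Lj}$ and sends all such $\Phi$ into $5\cB$. Hence ${\rm vol}(\cD)\leq(3\epsilon)^{Lj}\,25^{L^2}\,{\rm vol}(\cB)$.

Choose a maximal set $\cE\subset\cB$ such that no difference of two distinct elements lies in $\cD$. It is finite, being $\epsilon$-separated. The translates $E+\cD$ with $E\in\cE$ cover $\cB$, so for large $L$
\begin{equation}\label{eq:packing}
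\ln|\cE|\geq cL^2\ln L.
\end{equation}

\noindent{\bf Their kernels are nearly orthogonal:}
Let $A,B,b$ have independent standard Gaussian entries. Fix distinct $E,E'\in\cE$. The matrices $M:=A+BE$ and $M':=A+BE'$ have rank $L-1$ almost surely. Let $x$ and $x'$ be unit kernel vectors, chosen as functions of $M$ and $M'$, respectively. We claim that for large $L$
\begin{equation}\label{eq:orth}
\Pr\big(|x^\top x'|>2\zeta\big)\leq\pi_0^2/4 .
\end{equation}

Let $\Pi$ project onto the span of the right singular vectors of $\Phi:=E'-E$ with singular value below $\epsilon$. Its rank is at most $\kappa L$. The rows of $M$ have covariance $I+E^\top E$, whose eigenvalues lie in $[1,2]$. Up to sign, $x$ is therefore the normalization of $(I+E^\top E)^{-1/2}$ applied to a uniform unit vector. It follows that $\Exp\|\Pi x\|^2\leq2\kappa$, and so
\[
\Pr(\|\Pi x\|>\zeta)\leq\pi_0^2/8.
\]
It remains to show that $\Pr(|v^\top x'|>\zeta)\leq\pi_0^2/8$ for the almost surely nonzero vector $v:=x-\Pi x$.

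Write $v=\Phi^\top f$, where $f$ is a function of $M$ and $\|f\|\leq1/\epsilon$. Set $w:=\binom{-E^\top f}{f}\in\R^{3L}$. Then
\[
\|w\|\leq\sqrt2/\epsilon,\qquad w^\top\tbinom{I}{E}=0,\qquad w^\top\tbinom{I}{E'}=v^\top.
\]
Decompose $G:=[A,B]$ as $G=G_0+gw^\top/\|w\|$ with $g:=Gw/\|w\|$. Knowing $M=G\binom IE$ reveals $G$ only on a fixed subspace, to which $w$ is orthogonal. Given $M$ and $G_0$, the vector $g$ is therefore standard Gaussian. Moreover,
\[
M'=G_0\tbinom I{E'}+gv^\top/\|w\|,
\]
so the restriction of $M'$ to $v^\perp$ is determined by $M$ and $G_0$. If this restriction is singular, then $v^\top x'=0$. Otherwise let $R$ be its inverse. The vector $z:=x'/(v^\top x')-v/\|v\|^2$ lies in $v^\perp$, and $M'x'=0$ yields
\[
z=z_0-Rg/\|w\|,\qquad \|z\|\leq 1/|v^\top x'|,
\]
where $z_0$ is determined by $M$ and $G_0$. If $s_i$ are the singular values of $R$, then for every fixed vector $a$ and every $y>0$
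\[
\Pr\nolimits_g(\|a-Rg\|\leq y)\leq e\,\Exp_g\, e^{-\|a-Rg\|^2/y^2}\leq e\prod_i(1+2s_i^2/y^2)^{-1/2}\leq\frac{2y}{\|R\|_F}.
\]
Thus $\Pr(|v^\top x'|>\zeta\,|\,M,G_0)\leq2\sqrt2/(\zeta\epsilon\|R\|_F)$.

Let $\delta_i$ be the distance of row $i$ of $M'$ from the span of the other rows. That span has codimension $2$, and the rows are independent with covariance at most $2I$. Hence $\Exp\delta_i^2\leq4$. The column norms of an inverse matrix are the reciprocals of such distances, and projecting the rows to $v^\perp$ cannot increase the distances. Whenever $R$ exists, we thus have
\[
\|R\|_F^2\geq\sum_i\delta_i^{-2}\geq(L-1)^2\Big/\sum_i\delta_i^2 .
\]
Taking expectations gives $\Pr(|v^\top x'|>\zeta)\leq4\sqrt2/(\zeta\epsilon\sqrt{L-1})$. This tends to $0$ uniformly in $E$ and $E'$, which proves \eqref{eq:orth}.

\vspace{0.2cm}\noindent{\bf Counting patterns:}
For $s\in\{0,1\}$ we have $\Pr(b^\top x\in\Omega_s)=\pi_0$. By \eqref{eq:orth} and the choice of $\zeta$,
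\[
\Pr(b^\top x\in\Omega_s,\ b^\top x'\in\Omega_s)\leq\tfrac32\pi_0^2 .
\]
Draw $m:=\lfloor\ln|\cE|/\ln(1/\pi_0)\rfloor$ independent triples. For $\sigma\in\{0,1\}^m$ let $N_\sigma$ be the number of $E\in\cE$ with $b_u^\top x_u\in\Omega_{\sigma_u}$ for all $u$. Then
\[
\Exp N_\sigma=|\cE|\pi_0^m\geq1,\qquad \Exp N_\sigma^2\leq\Exp N_\sigma+(3/2)^m(\Exp N_\sigma)^2.
\]
The Cauchy--Schwarz inequality gives $\Pr(N_\sigma>0)\geq\frac12(2/3)^m$. So for some choice of the triples, with all ranks equal to $L-1$, at least $\frac12(4/3)^m$ patterns occur. By the Sauer--Shelah lemma, a subset of $\{0,1\}^m$ of VC dimension $d\geq1$ has at most $(em/d)^d$ elements. Hence the occurring patterns shatter $d\geq cm$ coordinates, and \eqref{eq:packing} completes the proof.
\end{proof}

We now place many copies of this construction in one DAG, in such a way that the conditioning set selects a copy.

\begin{Lem}[lower bound on the margin dimension]\label{lem:lower}
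Let $0<\tau\leq1/2$ and $0<\gamma\leq\tau/2$. There is a $\gamma$-shattered set of at least $c\,d_\gamma$ tuples, where
\[
d_\gamma:=n\big(r\ln r+\min\{\gamma^{-2},n\}\big).
\]
The shattering models can be chosen with $\rho_\Sigma\geq0$ on this set.
\end{Lem}
\begin{proof}
In view of Example~\ref{ex:layers}, it suffices to find $cnr\ln r$ tuples whose partial correlations can be placed at will in $[0,\tau/2]$ or in $[3\tau/2,1]$. If $r$ is below a fixed constant, $\lfloor n/2\rfloor$ disjoint pairs suffice. Otherwise we construct $cr^2\ln r$ such tuples on at most $r$ variables, and use $\lfloor n/r\rfloor$ mutually independent groups of variables of this kind. Unused variables are independent of all others.

Put $L:=\lfloor r^{1/4}\rfloor$ and $m:=\lfloor r/(10L)\rfloor$. Take the triples of Lemma~\ref{lem:kernel}, discarding some if necessary to ensure $d\leq L^{5/2}$. Let $\lambda^2:=2/(3\tau)-1$, which is at least $1/(6\tau)$, and let $\nu>0$ be small. For $\alpha,\beta\in\{1,\dots,m\}$, take independent source vectors $Z_\alpha\sim N(0,I_L)$ and $U_\beta\sim N(0,\nu^{-1}I_{2L})$. Given matrices $E_{\alpha\beta}\in\R^{2L\times L}$, define for $u=1,\dots,d$
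\begin{align*}
W_\beta&:=U_\beta+\textstyle\sum_\alpha E_{\alpha\beta}Z_\alpha+\sqrt\nu\cdot{\rm noise},\\
V_u&:=A_u\textstyle\sum_\alpha Z_\alpha+B_u\sum_\beta W_\beta+\sqrt\nu\cdot{\rm noise},\\
Y_u&:=b_u^\top\textstyle\sum_\alpha Z_\alpha+\lambda\cdot{\rm noise},\qquad
Y'_u:=b_u^\top\textstyle\sum_\alpha Z_\alpha+\lambda\cdot{\rm noise},
\end{align*}
where all noise terms are independent and standard Gaussian. This is a linear DAG with a positive definite covariance matrix. For large $r$ it has $5mL+(L+1)d\leq r$ variables.

For each $(\alpha,\beta,u)$ consider the partial correlation of $Y_u$ and $Y'_u$ given
\[
V_u,\qquad U_\beta,\qquad (Z_{\alpha'})_{\alpha'\neq\alpha},\qquad(W_{\beta'})_{\beta'\neq\beta}.
\]
These are $m^2d\geq cr^2\ln r$ tuples. After subtracting known terms, each $W_{\beta'}$ is a measurement of $E_{\alpha\beta'}Z_\alpha$ with noise covariance $(\nu^{-1}+\nu)I$. Similarly, $V_u$ is a measurement of $MZ_\alpha$, where $M:=A_u+B_uE_{\alpha\beta}$, with noise covariance $\nu(I+B_uB_u^\top)$. These noises are independent. The conditional covariance matrix of $Z_\alpha$ is therefore
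\[
\big(I+\nu^{-1}M^\top(I+B_uB_u^\top)^{-1}M+O(\nu)\big)^{-1}.
\]
As $\nu\to0$, it tends to the orthogonal projection onto the kernel of $M$. If that kernel is spanned by the unit vector $x$, the partial correlation is nonnegative and tends to
\[
\frac{(b_u^\top x)^2}{(b_u^\top x)^2+\lambda^2}.
\]
This limit is at most $3\tau/8$ if $|b_u^\top x|\leq1/4$, and exceeds $3\tau/2$ if $|b_u^\top x|>1$. Given any labeling, choose each $E_{\alpha\beta}$ by Lemma~\ref{lem:kernel} according to the $d$ labels of the tuples $(\alpha,\beta,\cdot)$. Then choose $\nu$ small enough.
\end{proof}

\section{Generalization bounds}\label{sec:bounds}

We pass from capacity to generalization by the following standard fact \citep[see][]{Koltchinskii,Boucheron}.

\begin{Lem}[Lipschitz losses on convex hulls]\label{lem:hull}
Let $\cH\subset\{0,1\}^\cT$ have VC dimension at most $h$, where $h\geq1$. Let the loss $\ell(D,y)\in[0,2]$ be $\Lambda$-Lipschitz in $y\in[0,1]$. With probability at least $1-\eta$, all $f\in\conv\cH$ satisfy
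\[
\big|\Exp\,\ell(D,f(t_D))-\hat\Exp\,\ell(D,f(t_D))\big|\leq C\sqrt{\frac{\Lambda^2h+\ln(2/\eta)}k}.
\]
\end{Lem}
\begin{proof}
By McDiarmid's inequality and symmetrization, the largest deviation in either direction is at most $C\sqrt{\ln(2/\eta)/k}$ plus twice the Rademacher average of the loss class. By the contraction inequality, this average is at most $\Lambda$ times that of $\conv\cH$. The latter equals the Rademacher average of $\cH$, which is at most $C\sqrt{h/k}$. All these steps can be found in Section~3 of \citet{Boucheron}.
\end{proof}

\subsection{Binary properties}

\begin{Thm}[generalization bound for all linear models]\label{thm:main}
Let $0<\gamma\leq\tau\leq1/2$ and
\[
h_\gamma:=n\cdot\min\{r\ln r+\gamma^{-2},\ n\ln r\}.
\]
Let $Q_T$ be any binary test and $D_1,\dots,D_k$ be drawn independently from any $P_D$. With probability at least $1-\eta$, every linear model $\Sigma$ satisfies
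\[
\err(\Sigma)\leq\widehat\err_\gamma(\Sigma)+C\sqrt{\frac{h_\gamma+\ln(2/\eta)}k}.
\]
\end{Thm}
\begin{proof}
Suppose first that the minimum is attained by its first entry. Apply Lemma~\ref{lem:binary} with $\theta=\tau-\gamma/2$ and with $\theta=\tau+\gamma/2$. This gives classes $\cH_0,\cH_1$ and, for each $\Sigma$, functions $f_0,f_1$ in their convex hulls. Let $\phi(y)$ be $2y-1/2$ truncated to $[0,1]$. On all of $\cT$,
\begin{align*}
\one[|\rho_\Sigma|>\tau]&\leq\phi(f_0)\leq\one[|\rho_\Sigma|>\tau-\gamma],\\
\one[|\rho_\Sigma|\leq\tau]&\leq1-\phi(f_1)\leq\one[|\rho_\Sigma|<\tau+\gamma].
\end{align*}
Consequently, the loss
\[
(1-Q_T(D))\,\phi(f_0(t_D))+Q_T(D)\,\big(1-\phi(f_1(t_D))\big)
\]
has expectation at least $\err(\Sigma)$ and training average at most $\widehat\err_\gamma(\Sigma)$. Apply Lemma~\ref{lem:hull} to each of the two summands, with $\Lambda=2$ and failure probability $\eta/2$.

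For the second entry, write $iS$ for the index $i$ followed by $S$. Then $Q_\Sigma(t)=1$ if and only if
\begin{equation}\label{eq:minor}
(\det\Sigma_{iS,jS})^2-\tau^2\det\Sigma_{iS,iS}\,\det\Sigma_{jS,jS}>0 .
\end{equation}
This polynomial has degree at most $2r$ in at most $n^2$ variables. By Lemma~\ref{lem:blocks}, the classifiers $Q_\Sigma$ have VC dimension at most $Cn^2\ln r$. Now use Lemma~\ref{lem:hull}, and note that the ordinary training error is at most the margin error.
\end{proof}

The theorem also applies to predictions by d-separation, which are the main example of \citet{Janzing2018}.

\begin{Ex}[DAGs as predictors of independences]
For a DAG $G$ whose nodes include $X_1,\dots,X_n$, let $Q_G(t)=1$ if $t$ is d-connected and $Q_G(t)=0$ otherwise. For $\lambda\in(0,1)$ let $\cG_\lambda$ consist of those $G$ that admit a linear parameterization with $|\rho_\Sigma(t)|\geq\lambda$ for all d-connected $t\in\cT$. This is strong faithfulness \citep{Zhang}, restricted to $\cT$. With $\tau=\gamma=\lambda/2$ we have $Q_\Sigma=Q_G$, and the margin error equals the ordinary training error. So with probability at least $1-\eta$, all $G\in\cG_\lambda$ satisfy
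\[
\Exp|Q_T(D)-Q_G(t_D)|\leq\hat\Exp|Q_T(D)-Q_G(t_D)|+C\sqrt{\frac{h_{\lambda/2}+\ln(2/\eta)}k}.
\]
Every DAG has a faithful linear parameterization \citep{Spirtes}, so $\cG_\lambda$ contains all DAGs on $n$ nodes once $\lambda$ is small enough. For bounded $r$, the quadratic bound of \citet{Janzing2018} is thus, up to constants, the limiting case $\lambda\to0$ of Theorem~\ref{thm:main}.
\end{Ex}

Strong faithfulness is known to be restrictive \citep{Uhler}. Theorem~\ref{thm:main} itself does not assume it. The margin enters only on the training tuples, where it can be checked, and each violation costs only $1/k$.

\begin{Thm}[optimality]\label{thm:optimal}
Let $0<\tau\leq1/2$ and $0<\gamma\leq\tau/2$, and let $d_\gamma$ be as in Lemma~\ref{lem:lower}.
\begin{enumerate}
\item[(a)] For every $k\geq d_\gamma$ there are $Q_T$ and $P_D$ such that, with probability at least $1/16$, some linear model satisfies
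$\err(\Sigma)\geq\widehat\err_\gamma(\Sigma)+c\sqrt{d_\gamma/k}$.
\item[(b)] The margin dimension lies between $c\,d_\gamma$ and $Ch_\gamma$. For $\gamma\geq n^{-1/2}$ it is therefore
\[
\Theta\big(n(r\ln r+\gamma^{-2})\big),
\]
with absolute constants.
\end{enumerate}
\end{Thm}
\begin{proof}
Take any $\gamma$-shattered set of $d\leq k$ tuples. Let $t_D$ be uniform on this set, and let $Q_T(D)$ be an independent fair coin. This is what an exact test of level $1/2$ produces when all variables are independent. Every model then has error $1/2$.

Let $s_t$ be the number of training labels $1$ minus the number of training labels $0$ at $t$, and put $W:=\sum_t|s_t|$. A model that explains a majority label at each $t$ has margin error $1/2-W/(2k)$. We have $\Exp s_t^2=k/d$ and $\Exp s_t^4\leq4(k/d)^2$, so H\"older's inequality gives $\Exp|s_t|\geq\frac12\sqrt{k/d}$. Thus $\Exp W\geq\frac12\sqrt{kd}$, while $\Exp W^2\leq kd$. By the Paley--Zygmund inequality,
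\begin{equation}\label{eq:W}
\Pr\big(W\geq\tfrac14\sqrt{kd}\big)\geq1/16.
\end{equation}
On this event, error and margin error differ by at least $\frac18\sqrt{d/k}$.

Lemma~\ref{lem:lower} provides a shattered set with $c\,d_\gamma\leq d\leq d_\gamma$. This proves (a) and the lower bound in (b). For an arbitrary shattered set, take $k=d$ and compare with Theorem~\ref{thm:main} for $\eta=1/20$. This yields $1/8\leq C\sqrt{(h_\gamma+\ln40)/d}$, that is, $d\leq Ch_\gamma$.
\end{proof}

\subsection{Real-valued properties}

Now let $Q_T(D)\in[-1,1]$ be any estimator, for instance the sample partial correlation.

\begin{Thm}[optimal bound for partial correlations]\label{thm:real}
With probability at least $1-\eta$, every linear model $\Sigma$ satisfies
\[
\Exp|Q_T(D)-\rho_\Sigma(t_D)|\leq\hat\Exp|Q_T(D)-\rho_\Sigma(t_D)|+C\sqrt{\frac{nr\ln r+\ln(2/\eta)}k}.
\]
Conversely, for $k\geq nr\ln r$ there are $Q_T$ and $P_D$ such that, with probability at least $1/16$, the expected loss of some $\Sigma$ exceeds its training loss by at least $c\sqrt{nr\ln r/k}$.
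\end{Thm}
\begin{proof}
For the first claim, combine Lemmas~\ref{lem:real} and~\ref{lem:hull}, using the $\pi$-Lipschitz loss $\ell(D,y):=|Q_T(D)-\sin(\pi(y-1/2))|$.

For the converse, apply Lemma~\ref{lem:lower} with $\tau=1/2$ and $\gamma=1/4$, and keep $d$ tuples with $cnr\ln r\leq d\leq nr\ln r$. Use the distribution from the preceding proof. Every model with $\rho_\Sigma\geq0$ on these tuples has expected loss $1/2$. One that also explains the majority labels has training loss at most $1/2-W/(4k)$. Now apply \eqref{eq:W}.
\end{proof}

\subsection{Arbitrary joint distributions}

A test on a finite sample has a limited resolution of its own, and this can replace both the margin and linearity. Suppose that every data set has $l$ rows and that one of the following holds.
\begin{enumerate}
\item[(i)] The test outputs $1$ exactly when the sample partial correlation is defined and exceeds, in absolute value, a nonnegative critical value that may depend on the tuple. In this case put $h:=nl\ln r$.
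\item[(ii)] All variables take values in a fixed set of size $q\geq2$, and the test is any binary function of the tuple and the data. In this case put $h:=nl\ln q$.
\end{enumerate}
Each $l\times n$ table of values defines a classifier, which maps $t$ to the result of the test on the columns in $t$. Let $\cH$ be the class of these classifiers. For $0<\epsilon\leq1/4$ let $\psi(y)$ be $\frac12+(y-\frac12)/(2\epsilon)$ truncated to $[0,1]$. Let $\hat f$ minimize $\hat\Exp|Q_T(D)-\psi(f(t_D))|$ over $f\in\conv\cH$. We predict dependence at $t$ with probability $\psi(\hat f(t))$.

\begin{Thm}[competing with every causal model]\label{thm:general}
Assume that, given $t_D$, the rows of $D$ are independent draws from the corresponding marginal of one arbitrary joint distribution of $X_1,\dots,X_n$. Let $\err^*$ be the minimum of $\Exp|Q_T(D)-Q(t_D)|$ over all functions $Q:\cT\to\{0,1\}$. With probability at least $1-\eta$,
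\[
\Exp|Q_T(D)-\psi(\hat f(t_D))|\leq(1+\epsilon)\,\err^*+C\sqrt{\frac{h/\epsilon^2+\ln(2/\eta)}k}.
\]
\end{Thm}
\begin{proof}
The class $\cH$ has VC dimension at most $Ch$. In case (ii) this holds because there are only $q^{nl}$ tables. In case (i), insert the sample covariance matrix and the critical value into \eqref{eq:minor}. This gives a polynomial of degree at most $4r$ in the $nl$ entries of the table, which vanishes when the sample partial correlation is undefined. So Lemma~\ref{lem:blocks} applies.

Let $f^*(t)$ be the probability that the test outputs $1$ at $t$. Drawing the rows of the table from the joint distribution shows that $f^*\in\conv\cH$. By Lemma~\ref{lem:hull} with $\Lambda=1/(2\epsilon)$, the expected loss of $\psi(\hat f)$ exceeds that of $\psi(f^*)$ by at most the square root term in the claim.

At a tuple with $y:=|f^*(t)-1/2|$, the least possible error is $1/2-y$. The prediction $\psi(f^*(t))$ attains it if $y\geq\epsilon$. Otherwise it exceeds it by $y(1-y/\epsilon)\leq\epsilon/4\leq\epsilon(1/2-y)$. Averaging over $t_D$ completes the proof.
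\end{proof}

Every causal model predicts some function of the tuple. Hence $\err^*$ is a lower bound on the error of all causal models, whatever the VC dimension of their class. In case (i), the number of data sets required is below the quadratic one when $l\ln r$ is small compared with $\epsilon^2n$, that is, when there are many more variables than rows per data set.

\section{Conclusions}

A causal model does not have to come from a class of simple graphs for its predictions about unobserved sets of variables to generalize. For the class of all linear models, the capacity has order $nr\ln r$ for the values of partial correlations, and order $n(r\ln r+\gamma^{-2})$ for test results explained with margin $\gamma\geq n^{-1/2}$. When each data set contains few variables, quadratic capacity is thus due entirely to partial correlations close to the threshold.

For $\gamma<n^{-1/2}$, our upper and lower bounds on the capacity match when $r$ is bounded, but in general they leave a factor of order at most $\ln r$. We have not optimized the absolute constants, so the gain over \eqref{eq:old} is one in order of growth. Like the earlier bounds, ours assume independently drawn data sets and do not address the computational cost of finding a model with small training error.

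\end{document}
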